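\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\proof}{{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ls}{\underline\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\fsc}{f^{\rm sc}}
\newcommand{\fgr}{f^{\rm gr}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When Differentiation Commutes with Scalarization\\ in Set Optimization}
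\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality conditions in set optimization rely on two regularity assumptions, which say that the set-valued Dini derivative can be computed from the derivatives of the scalarizations. Crespi and Schrage asked when they hold. We answer this question in separable Banach spaces.

Weak regularity holds almost everywhere for every Lipschitz function, convex or not. This is part of a Rademacher--Stepanov theorem by which the lattice, the scalarized and the graphical derivative coincide. Strong regularity is rigid: for a finite dimensional image space, it forces the function to be a vector-valued function plus a fixed set. We also determine exactly which values of a convex function guarantee weak regularity. Convexity alone does not guarantee it, even almost everywhere. We construct a convex function on the plane, with smooth scalarizations, which violates the scalarized Stampacchia inequality on a set of minimizers of positive area.
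\end{abstract}

\section{Introduction}

The variational inequalities of Giannessi \cite{G80,G98} describe the weakly efficient points of a convex vector optimization problem by first order conditions, which can be checked one linear scalarization at a time. Set optimization aims at the same description for the problem
\begin{equation}\tag{P}
\min f(x),\quad x\in X,
\end{equation}
where the values of $f$ are closed convex upper sets and a larger set is a better one. Such a function can be differentiated in three ways. One may take lattice limits of residual difference quotients \cite{CS,CS15}. One may differentiate the scalarizations and intersect the resulting halfspaces, compare \cite{CHS,HS}. Or one may use tangent cones to the graph \cite{AF}. The first derivative gives exact optimality conditions for convex problems, the second is the one that can be computed, and the third is the usual tool of variational analysis.

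Crespi and Schrage \cite{CS} connect the first two through a weak and a strong regularity assumption, \eqref{WR} and \eqref{SR} below. They verify the weak one for the set-valued extension of any vector-valued function, and the strong one if that function is convex. They use strong regularity to show that weak minimizers solve a scalarized Stampacchia inequality, and they ask for necessary and sufficient conditions for either assumption. For compact values, the scalarized inequality was later obtained directly by Crespi, Rocca and Schrage \cite{CRS}.

We show that the two assumptions behave in opposite ways. For an arbitrary function, at almost every point where it is calm, the Dini derivative exists, is sublinear, and agrees with the other two derivatives in all directions (Theorem \ref{thm:rad}). Weak regularity is thus the rule, also for nonconvex problems. Strong regularity on an open set, on the other hand, allows the values of a convex or Lipschitz function to move only by translations or limits of translations (Theorem \ref{thm:SR}). It essentially characterizes vector optimization among set optimization problems.

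For convex functions, weak regularity at a point is guaranteed by the value at that point if and only if this value is precompact modulo its recession cone. The same condition decides whether the scalarized Stampacchia inequality is necessary for weak minimality (Theorem \ref{thm:WR}). For other values one might expect regularity to hold at least almost everywhere. This is true for each fixed direction, but false for all directions at once (Theorem \ref{thm:nik}). The obstruction is a set of Nikodym type \cite{N}, and we show that such a set can consist of minimizers of a convex problem.

The averaging argument behind Theorem \ref{thm:rad} comes from the metric differentiation of Ambrosio and Kirchheim \cite{A,AK,K}, compare \cite{D} for pointwise Lipschitz maps on Banach spaces. The closest result for set-valued maps that we know is due to Daniilidis and Quincampoix \cite{DQ}. They prove almost everywhere convexity of the graphical derivative for maps whose values are simplices with Lipschitz vertices, and for isotropically Lipschitz maps whose values are strictly convex bodies. Their statements concern single points of the graph. Ours concerns the intersection over a whole value and needs no such structure.

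Section \ref{sec:set} fixes the notation. Section \ref{sec:der} introduces the derivatives and proves two lemmas about them. The theorems are stated and proved in Section \ref{sec:main}, which ends with a consequence for vector optimization.

\section{Setting}\label{sec:set}

Throughout, $X\neq\{0\}$ and $Z$ are separable Banach spaces, $\Omega\subseteq X$ is a nonempty open convex set, and $C\neq Z$ is a closed convex cone in $Z$ with nonempty interior. We fix $e\in\Int C$ such that $e+z\in C$ whenever $\|z\|\le1$. The set
\[
W=\{w\in Z^*\mid w\ge0\text{ on }C,\ w(e)=1\}
\]
is convex and lies in the unit ball. It carries the weak$^*$ topology, in which it is compact and metrizable. Up to sign, it is the base $W^*$ used in \cite{CS}.

The image space is $\G=\{A\subseteq Z\mid A=\cl\co(A+C)\}$, ordered by $\supseteq$, with the residuation $A\ominus A'=\{z\mid A'+z\subseteq A\}$. For extended real numbers we put $r\ominus r'=\inf\{c\in\R\mid r\le r'+c\}$. The function $\ls(w|A)=\inf_{a\in A}w(a)$ is concave and upper semicontinuous (u.s.c.) in $w$, and by separation
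\begin{equation}\label{eq:rep}
A=\{z\in Z\mid \forall w\in W:\ \ls(w|A)\le w(z)\}\qquad(A\in\G).
\end{equation}
We call $A$ proper if $A\neq\emptyset,Z$. In this case
\[
B(A)=\{w\in W\mid \ls(w|A)>-\infty\}
\]
is nonempty and convex, and $0^+A=A\ominus A$ is the recession cone of $A$.

Distances are measured by
\[
\rho(A,A')=\inf\{r\ge0\mid A+re\subseteq A',\ A'+re\subseteq A\},
\]
which is equivalent to the Hausdorff distance. If $A$ is proper and $\rho(A,A')<\infty$, then $A'$ is proper and $B(A')=B(A)$. For proper sets with $B(A')=B(A)$, \eqref{eq:rep} gives
\begin{equation}\label{eq:rho}
\rho(A,A')=\sup_{w\in B(A)}|\ls(w|A)-\ls(w|A')|.
\end{equation}

\begin{definition}
Let $A\in\G$ be proper. It is {\em precompact modulo its recession cone} if for every $\eps>0$ there is a finite set $F\subseteq A$ with $A+\eps e\subseteq\cl(\co F+0^+A)$. A set $A'\in\G$ is a {\em limit translate} of $A$ if $\inf_{z\in Z}\rho(A',z+A)=0$.
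\end{definition}

The first class contains the polyhedra in $\G$ and the sets $\cl\co(M+C)$ with $M$ compact. In finite dimensions it is known from the approximation of unbounded convex sets, compare \cite{DL,NR}.

\begin{lemma}\label{lem:sets}
Let $A\in\G$ be proper and $B=B(A)$.
\begin{enumerate}[(a)]
\item $\ls(w|0^+A)$ equals $0$ on $\cl B$ and $-\infty$ on $W\setminus\cl B$.
\item $A$ is precompact modulo its recession cone if and only if for every $\eps>0$ there is a finite $F\subseteq A$ with $\min_Fw\le\ls(w|A)+\eps$ for all $w\in B$. In this case $B$ is closed and $\ls(\cdot|A)$ is continuous on $B$.
\item Let $B$ be closed and let $A'$ be proper with $B(A')=B$. Then $A'$ is a limit translate of $A$ if and only if $\ls(\cdot|A')-\ls(\cdot|A)$ is continuous and affine on $B$.
\end{enumerate}
\end{lemma}
\proof
(a) By \eqref{eq:rep}, $0^+A=\{z\mid\forall w\in B:\ w(z)\ge0\}$, which gives the value on $\cl B$. If $w_0\in W\setminus\cl B$, there are $z\in Z$ and $c\in\R$ with $w_0(z)<c\le w(z)$ for all $w\in B$. Then $z-ce\in0^+A$ and $w_0(z-ce)<0$.

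(b) By (a), the inclusion $A+\eps e\subseteq\cl(\co F+0^+A)$ says that $\min_Fw\le w(a)+\eps$ for all $a\in A$ and $w\in\cl B$. By continuity it suffices to require this for $w\in B$. If such $F$ exist for every $\eps$, then $\ls(\cdot|A)$ is finite on $\cl B$ and is there a uniform limit of continuous functions $w\mapsto\min_Fw$.

(c) The functions $w\mapsto w(z)+c=w(z+ce)$ are uniformly dense in the space of continuous affine functions on the compact convex set $B$, see \cite[Proposition 4.5]{P}. Now apply \eqref{eq:rho}.
\pend

A function $f:X\to\G$ has the scalarizations $\vp_w(x)=\ls(w|f(x))$, $w\in W$. It is convex if its graph is convex, and then all $\vp_w$ are convex. Lipschitz continuity of $f$ refers to $\rho$. We call $f$ {\em calm} at $x$ if $f(x)$ is proper and
\[
\limsup_{y\to x}\frac{\rho(f(y),f(x))}{\|y-x\|}<\infty .
\]
A point $x_0$ with $f(x_0)$ proper is a {\em weak minimizer} if there are no $x\in X$ and $\eps>0$ with $f(x_0)-\eps e\subseteq f(x)$. This is condition (W-Min) of \cite{CS}.

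The words ``almost every'' refer to an arbitrary fixed nondegenerate Gaussian measure on $X$. For $X=\R^n$ they have their usual meaning. This measure has full support, and its null sets are invariant under translations from its Cameron--Martin space $H$, a dense linear subspace of $X$. We use two facts, see \cite[Chapter 6]{BL}. The first follows from the invariance just mentioned and Fubini's theorem.
\begin{enumerate}[(G1)]
\item Let $u\in H$. A Borel set $N$ is null if and only if $\{t\mid x+tu\in N\}$ is Lebesgue null for almost every $x$.
\item A real-valued Lipschitz function on $X$ is G\^ateaux differentiable almost everywhere.
\end{enumerate}

\section{Dini Directional Derivatives}\label{sec:der}

For $f:X\to\G$ and $t>0$ we write $\Delta_t(x,u)=\frac1t\big(f(x+tu)\ominus f(x)\big)$. For a scalar function $g$ we write $g^\downarrow(x,u)=\liminf_{t\downarrow0}\frac1t\big(g(x+tu)\ominus g(x)\big)$, and $g'(x,u)$ if the limit exists.

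\begin{definition}
The upper and lower {\em Dini derivatives} of $f$ are
\[
f^\uparrow(x,u)=\cl\bigcup_{s>0}\ \bigcap_{0<t\le s}\Delta_t(x,u),\qquad
f^\downarrow(x,u)=\bigcap_{s>0}\cl\co\bigcup_{0<t\le s}\Delta_t(x,u).
\]
A common value is denoted by $f'(x,u)$. The {\em scalarized} and the {\em graphical derivative} are
\begin{align*}
\fsc(x,u)&=\{z\mid\forall w\in W:\ \vp_w^\downarrow(x,u)\le w(z)\},\\
\fgr(x,u)&=\bigcap_{y\in f(x)}Df(x,y)(u).
\end{align*}
Here $Df$ is the contingent derivative: $z\in Df(x,y)(u)$ if $y+t_nz_n\in f(x+t_nu_n)$ for some $t_n\downarrow0$, $u_n\to u$ and $z_n\to z$.
\end{definition}

We recall from \cite[Section 3]{CS} that
\begin{equation}\label{eq:chain}
f^\uparrow(x,u)\subseteq f^\downarrow(x,u)\subseteq\fsc(x,u).
\end{equation}
It is also shown there that for convex $f$ the sets $\Delta_t(x,u)$ grow as $t\downarrow0$, and $f'(x,u)$ is the closure of their union. Since $f^\uparrow(x,u)$ is closed and $e\in\Int C$, for any $f$ we have
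\begin{equation}\label{eq:upper}
z\in f^\uparrow(x,u)\iff\forall\eps>0:\ z+\eps e\in\Delta_t(x,u)\text{ for all small }t>0.
\end{equation}

The two regularity assumptions of \cite{CS} read
\begin{gather}
f^\downarrow(x,u)=\fsc(x,u),\tag{WR}\label{WR}\\
\forall w\in W:\quad\vp_w^\downarrow(x,u)=\ls\big(w|f^\downarrow(x,u)\big).\tag{SR}\label{SR}
\end{gather}
We call $f$ {\em weakly} or {\em strongly regular at} $x$ if the respective condition holds for all $u\in X$. For convex $f$, the scalarized Stampacchia inequality at $x_0$ is
\begin{equation}\tag{Sc-W-SVI}\label{SVI}
\forall u\in X\ \exists w\in W:\quad\vp_w'(x_0,u)\ge0 .
\end{equation}

Weak regularity is a matter of exchanging a limit with a supremum over $W$. The next lemma does this almost everywhere. It is a one-sided form of the argument which gives the metric derivative of a Lipschitz curve \cite{A,K}.

\begin{lemma}\label{lem:sup}
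Let $g_1,g_2,\dots:X\to\R$ have a common Lipschitz constant and let $u\in H$. Then for almost every $x$,
\[
\lim_{t\downarrow0}\ \sup_j\frac{g_j(x+tu)-g_j(x)}t=\sup_jg_j^\downarrow(x,u).
\]
\end{lemma}
\proof
The right hand side is a bounded Borel function $P(x)$, and the lower limit of the left hand side is at least $P(x)$. On the other hand, for every $j$,
\[
\frac{g_j(x+tu)-g_j(x)}t=\frac1t\int_0^tg_j^\downarrow(x+su,u)\,ds\le\frac1t\int_0^tP(x+su)\,ds .
\]
The points at which the last average does not tend to $P(x)$ form a Borel set. It is null on every line parallel to $u$ by Lebesgue's differentiation theorem, hence null by (G1).
\pend

For convex functions, monotonicity can take the place of averaging.

\begin{lemma}\label{lem:mono}
Let $f$ be convex with proper values on $\Omega$. Then $B(f(x))$ does not depend on $x\in\Omega$. If $t>0$ and $x,x+tu\in\Omega$, then
\[
\fsc(x+tu,u)\subseteq\Delta_t(x,u)\subseteq f'(x,u).
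\]
\end{lemma}
\proof
If the convex function $\vp_w$ equals $-\infty$ at one point of $\Omega$, then it does so on all of $\Omega$. For the remaining $w$ and $z\in\fsc(x+tu,u)$, convexity gives
\[
\tfrac1t\big(\vp_w(x+tu)-\vp_w(x)\big)\le\vp_w'(x+tu,u)\le w(z).
\]
Thus $f(x)+tz\subseteq f(x+tu)$ by \eqref{eq:rep}.
\pend

\section{Main Results}\label{sec:main}

Our first theorem assumes neither convexity nor measurability of $f$.

\begin{theorem}\label{thm:rad}
Let $f:X\to\G$ be any function. At almost every point $x$ at which $f$ is calm,
\[
\forall u\in X:\quad f^\uparrow(x,u)=f^\downarrow(x,u)=\fsc(x,u)=\fgr(x,u)\neq\emptyset .
\]
Moreover, there are $w_1,w_2,\dots\in W$ such that each $\vp_{w_j}$ is G\^ateaux differentiable at $x$ and
\begin{equation}\label{eq:process}
f'(x,u)=\{z\mid\forall j:\ \langle\nabla\vp_{w_j}(x),u\rangle\le w_j(z)\}.
\end{equation}
In particular, $f$ is weakly regular at $x$ and the graph of $f'(x,\cdot)$ is a closed convex cone.
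\end{theorem}
\proof
{\em Step 1.} Let $f$ be Lipschitz on $X$ with proper values. Then $B=B(f(x))$ does not depend on $x$. The function
\[
d(x,y)=\min\{r\mid y+re\in f(x)\}=\sup_{w\in B}\big(\vp_w(x)-w(y)\big)
\]
is finite and Lipschitz on $X\times Z$, and $d(x,y+re)=d(x,y)-r$. Put
\[
q_t(x,u,z)=\min\{r\mid z+re\in\Delta_t(x,u)\}.
\]
An inclusion between translates of two values of $f$ can be tested either by the scalarizations or by $d$. Therefore
\begin{equation}\label{eq:q}
\begin{aligned}
q_t(x,u,z)&=\sup_{w\in B}\Big(\frac{\vp_w(x+tu)-\vp_w(x)}t-w(z)\Big)\\
&=\sup_{y\in Z}\frac{d(x+tu,y+tz)-d(x,y)}t .
\end{aligned}
\end{equation}
The functions $(x,z)\mapsto\vp_w(x)-\vp_w(0)-w(z)$, $w\in B$, have a common Lipschitz constant on a separable space. Hence a countable subfamily, given by $w_1,w_2,\dots$, is dense among them for pointwise convergence. The first supremum in \eqref{eq:q} may be restricted to the $w_j$. Define
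\begin{align*}
p(x,u,z)&=\sup_j\big(\vp_{w_j}^\downarrow(x,u)-w_j(z)\big),\\
\tilde p(x,u,z)&=\sup_{y\in Z}d^\downarrow\big((x,y),(u,z)\big).
\end{align*}

Fix $u\in H\setminus\{0\}$ and $z\in Z$. Choose $\xi\in X^*$ with $\xi(u)=1$ and a dense sequence $(y_j)$ in $Z$. We apply Lemma \ref{lem:sup} twice, to
\[
g_j(x)=\vp_{w_j}(x)-\xi(x)w_j(z)\qquad\text{and to}\qquad g_j(x)=d\big(x,y_j+\xi(x)z\big).
\]
In both cases the supremum of the difference quotients is $q_t(x,u,z)$. So for almost every $x$,
\begin{equation}\label{eq:lim}
\lim_{t\downarrow0}q_t(x,u,z)=p(x,u,z)\le\tilde p(x,u,z).
\end{equation}
The functions $q_t$, $p$ and $\tilde p$ are Lipschitz in $(u,z)$, uniformly in $t$ and $x$. Using a countable dense set of pairs $(u,z)$, we obtain one null set outside of which \eqref{eq:lim} holds for all $(u,z)\in X\times Z$. By (G2) we may enlarge it so that all $\vp_{w_j}$ are G\^ateaux differentiable outside of it.

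Let $x$ be outside this null set, let $u\in X$, and put $S=\{z\mid p(x,u,z)\le0\}$. This is the right hand side of \eqref{eq:process}, and it contains all large multiples of $e$. By \eqref{eq:lim}, \eqref{eq:upper} and \eqref{eq:chain},
\[
S\subseteq f^\uparrow(x,u)\subseteq f^\downarrow(x,u)\subseteq\fsc(x,u)\subseteq S .
\]
If $z\in S$ and $y\in f(x)$, then $y+t\big(z+\max\{q_t(x,u,z),0\}e\big)\in f(x+tu)$. Hence $S\subseteq\fgr(x,u)$. Conversely, let $z\in\fgr(x,u)$ and $y\in Z$. The point $y+d(x,y)e$ lies in $f(x)$, so there are $t_n\downarrow0$, $u_n\to u$ and $z_n\to z$ with
\[
d(x+t_nu_n,y+t_nz_n)\le d(x,y).
\]
As $d$ is Lipschitz, $d^\downarrow((x,y),(u,z))\le0$. Thus $\tilde p(x,u,z)\le0$, and $z\in S$ by \eqref{eq:lim}.

{\em Step 2.} In general, the set of points of calmness is a countable union of sets $E$ with the following property for some $m$: the diameter of $E$ is less than $1/m$, and $\rho(f(y),f(x))\le m\|y-x\|$ whenever $x\in E$ and $\|y-x\|<1/m$. For such a nonempty $E$ put
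\[
\hat f(x)=\bigcap_{y\in E}\big(f(y)-m\|x-y\|e\big).
\]
This is McShane's extension formula in $\G$. By the triangle inequality $\hat f$ is $m$-Lipschitz. It agrees with $f$ on $E$, so its values are proper and Step 1 applies to it.

By (G2), the function $\dist(\cdot,E)$ is G\^ateaux differentiable at almost every $x\in E$, necessarily with derivative $0$. At such a point,
\[
\rho\big(f(x+tu'),\hat f(x+tu')\big)\le2m\dist(x+tu',E)=o(t)\qquad(t\downarrow0,\ u'\to u).
\]
Hence $f$ and $\hat f$ have the same contingent derivatives at $x$, and their scalarizations have the same Dini and G\^ateaux derivatives. Also, for each $\eps>0$ and all small $t$, the difference quotient of either function, shifted by $\eps e$, is contained in that of the other. As the upper and lower Dini derivatives are closed sets, they agree as well.
\pend

\begin{remark}\rm
No Radon--Nikodym or Daniell property is involved. There need not even be a point at which all scalarizations are differentiable. For example, let $Z$ be the space of continuous functions on $[0,1]$ with the pointwise order, and $f(x)=|x-\cdot|+C$. At each $x\in(0,1)$, the scalarization by the Dirac measure at $x$ has a kink.
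\end{remark}

The theorem yields a multiplier rule for nonconvex problems. Note that in set optimization the weak minimizers may well fill a set of positive measure.

\begin{corollary}\label{cor:mult}
At almost every weak minimizer $x_0$ at which $f$ is calm, $0\notin\Int f'(x_0,u)$ for all $u\in X$, and $0$ lies in the weak$^*$ closed convex hull of the gradients $\nabla\vp_{w_j}(x_0)$.
\end{corollary}
\proof
If either claim fails, then $-2\eps e\in f'(x_0,u)$ for some $u$ and $\eps>0$. For the second claim this follows from separation and \eqref{eq:process}. By \eqref{eq:upper}, $f(x_0)-t\eps e\subseteq f(x_0+tu)$ for small $t$, a contradiction.
\pend

We turn to strong regularity. The next theorem shows that the sufficient condition found in \cite{CS} is essentially necessary.

\begin{theorem}\label{thm:SR}
Let $f:X\to\G$ have proper values on $\Omega$. Assume that $f$ is locally Lipschitz on $\Omega$, or that $f$ is convex and its scalarizations are lower semicontinuous on $\Omega$. Let $x_0\in\Omega$, $A=f(x_0)$, and consider the statements
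\begin{enumerate}[(a)]
\item $f$ is strongly regular at every point of $\Omega$;
\item $f$ is strongly regular at almost every point of $\Omega$;
\item $B(A)$ is closed and every $f(x)$, $x\in\Omega$, is a limit translate of $A$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $f$ is convex, the three statements are equivalent, and strong regularity on a dense subset of $\Omega$ implies them. If $\dim Z<\infty$, they are equivalent as well, and they say that $B(A)$ is closed and
\[
f(x)=\psi(x)+A\quad(x\in\Omega)\qquad\text{for some }\psi:\Omega\to Z .
\]
\end{theorem}
\proof
Under either assumption, $B=B(f(x))$ and hence $K=0^+f(x)$ do not depend on $x\in\Omega$. For $x,y\in\Omega$ and $w\in B$ put $\ell_{x,y}(w)=\vp_w(y)-\vp_w(x)$.

We first prove that (c) is necessary. We have $f^\downarrow(x,0)=K$, while $\vp_w^\downarrow(x,0)=-\infty$ for $w\notin B$. By Lemma \ref{lem:sets}(a), strong regularity at a single point makes $B$ closed. It now suffices to show that $f$ is locally Lipschitz on $\Omega$ and that $\ell_{x,y}$ is concave and u.s.c.\ for a dense set of pairs $(x,y)$. Indeed, by uniform convergence the latter then holds for all pairs. As $\ell_{y,x}=-\ell_{x,y}$, these functions are affine and continuous, and Lemma \ref{lem:sets}(c) gives (c).

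{\em Let $f$ be locally Lipschitz and assume (b).} By (G1), for $u\in H$ and almost every $x$ with $x,x+u\in\Omega$, the function $f$ is strongly regular at $x+tu$ for almost all $t\in[0,1]$. Hence
\[
\ell_{x,x+u}(w)=\int_0^1\vp_w^\downarrow(x+tu,u)\,dt=\int_0^1\ls\big(w|f^\downarrow(x+tu,u)\big)\,dt\qquad(w\in B).
\]
For these $t$ the integrands are uniformly bounded, concave and u.s.c.\ on the metrizable set $B$. So $\ell_{x,x+u}$ is concave, and it is u.s.c.\ by Fatou's lemma. The pairs $(x,x+u)$ so obtained are dense in $\Omega\times\Omega$.

{\em Let $f$ be convex and strongly regular on a dense set $D\subseteq\Omega$.} For $x\in D$ all sets $f'(x,u)$ are nonempty, since $\vp_w'(x,u)$ is finite for $w\in B$. Fix $\bar x\in D$ and consider the lower semicontinuous convex function $h(x)=\sup_{w\in B}\ell_{\bar x,x}(w)$ on $\Omega$. For every $u$, the set $\Delta_t(\bar x,u)$ is nonempty for small $t$, and then $h(\bar x+tu)<\infty$. By Baire's theorem, $h$ is bounded above near $\bar x$. If $x\in D$ and $z\in f'(x,x-\bar x)$, then
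\[
\ell_{\bar x,x}(w)\le\vp_w'(x,x-\bar x)\le w(z)\le\|z\|\qquad(w\in B).
\]
Thus $\dom h$ is convex, has interior points and contains $D$. It follows that $h$ is finite and continuous on $\Omega$. The convex functions $\vp_w-\vp_w(\bar x)$, $w\in B$, vanish at $\bar x$ and lie below $h$. They are therefore locally Lipschitz, uniformly in $w$, and $f$ is locally Lipschitz by \eqref{eq:rho}.

Now let $x,y\in D$. Choose $y_0=x,y_1,\dots,y_n=y$ in $D$ with $y_i$ within $n^{-2}$ of $x+\frac in(y-x)$, and put $u_i=y_{i+1}-y_i$. By convexity,
\[
\sum_{i=0}^{n-1}\vp_w'(y_i,u_i)\le\ell_{x,y}(w)\le\sum_{i=1}^n\vp_w'(y_i,u_{i-1}).
\]
Since $\|u_i\|=O(1/n)$ and $\|u_i-u_{i-1}\|\le4n^{-2}$, the two sums differ by $O(1/n)$, uniformly in $w\in B$. By \eqref{SR} they are concave and u.s.c.\ in $w$. Hence so is $\ell_{x,y}$.

{\em Assume (c) and let $f$ be convex.} If $x,x+tu\in\Omega$, then
\[
\Delta_t(x,u)=\{z\mid\forall w\in B:\ \ell_{x,x+tu}(w)/t\le w(z)\}.
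\]
The function $\ell_{x,x+tu}/t$ is a uniform limit of evaluations $w\mapsto w(z_n)$. After adding small multiples of $e$, we have $z_n\in\Delta_t(x,u)$. So $\ls(w|\Delta_t(x,u))=\ell_{x,x+tu}(w)/t$ on $B$. Outside of $B$ this support function is $-\infty$, by Lemma \ref{lem:sets}(a) and $z_1+K\subseteq\Delta_t(x,u)$. Taking the infimum over $t$ gives \eqref{SR}.

{\em Assume (c) and let $\dim Z<\infty$.} The seminorm $\rho(z+A,A)=\max_{w\in B}|w(z)|$ is a complete norm on a complement $Z_0$ of its kernel. Hence $f=\psi+A$ with $\psi:\Omega\to Z_0$. The convex case being settled, we may assume that $f$, and with it $\psi$, is locally Lipschitz. Then $\Delta_t(x,u)=k_t+K$, where $k_t=\frac1t(\psi(x+tu)-\psi(x))$ is bounded for small $t$. The compact sets $M_s=\cl\co\{k_t\mid t\le s\}$ decrease to a compact set $M$ as $s\downarrow0$, and $f^\downarrow(x,u)=\bigcap_s(M_s+K)=M+K$. Therefore
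\[
\ls\big(w|f^\downarrow(x,u)\big)=\min_Mw=\liminf_{t\downarrow0}w(k_t)=\vp_w^\downarrow(x,u)\qquad(w\in B).
\]
For $w\notin B$, both sides of \eqref{SR} are $-\infty$.
\pend

For convex functions, we can say exactly which values guarantee weak regularity at a given point. For values generated by a compact set, property (c) below is known from \cite[Theorem 3.5]{CRS} under a semicontinuity assumption.

\begin{theorem}\label{thm:WR}
For a proper set $A\in\G$ and $x_0\in X$, the following are equivalent.
\begin{enumerate}[(a)]
\item $A$ is precompact modulo its recession cone.
\item Every convex $f:X\to\G$ with $f(x_0)=A$ is weakly regular at $x_0$.
\item For every convex $f:X\to\G$ with $f(x_0)=A$, if $x_0$ is a weak minimizer, then it solves \eqref{SVI}.
\end{enumerate}
\end{theorem}
\proof
Let $B=B(A)$ and assume (a). We claim that
\begin{equation}\label{eq:dini}
\big(\forall w\in B:\ \vp_w'(x_0,u)<w(z)\big)\ \Longrightarrow\ \exists\,\eps,t>0:\ z-\eps e\in\Delta_t(x_0,u).
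\end{equation}
The hypothesis implies $f(x_0+t_1u)\neq\emptyset$ for some $t_1>0$. For $0<t<t_1$ and $w\notin B$, convexity gives $\vp_w(x_0+tu)=-\infty$. By Lemma \ref{lem:sets}(b), the set $B$ is compact and the functions
\[
w\mapsto\tfrac1t\big(\vp_w(x_0+tu)-\ls(w|A)\big)-w(z)
\]
are u.s.c.\ on $B$. As $t\downarrow0$, they decrease at each point to a negative limit. By compactness one of them is negative on all of $B$, hence at most $-\eps$ for some $\eps>0$. With \eqref{eq:rep} this proves \eqref{eq:dini}. Applying it to $z+\delta e$, where $z\in\fsc(x_0,u)$ and $\delta\downarrow0$, gives (b). Applying it to $z=0$ gives (c).

Now let (a) fail, and let $(a_k)$ be dense in $A$. By Lemma \ref{lem:sets}(b) there are $\delta>0$ and $w_k\in B$ such that, with $s_k=\ls(w_k|A)$, we have $w_k(a_i)>s_k+\delta$ for $i\le k$. So for each $b\in A$ there is an index $k(b)$ with $w_k(b)\ge s_k+\delta/2$ for all $k\ge k(b)$. Define
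\[
g(t)=\{a\in A\mid\forall k:\ w_k(a)\ge s_k+t-1/k\}\qquad(t\in\R).
\]
Choose $u\in X$ and $\xi\in X^*$ with $\xi(u)=1$, and put $f(x)=g(t)-\frac t2e$, where $t=\xi(x-x_0)$. Then $f$ is convex and $f(x_0)=A$. Since $\vp_{w_k}(x)\ge s_k+|t|/2-1/k$ for all $k$, the point $x_0$ is a weak minimizer.

Let $b\in A$, $0<t<\min\{1/k(b),\delta/2\}$ and $\lambda=2t/\delta$. Then $(1-\lambda)A+\lambda b\subseteq g(t)$. Indeed, the constraints with $k<k(b)$ hold on all of $A$, and the others hold because $\lambda\delta/2=t$. It follows that $\vp_w'(x_0,u)=-\infty$ for $w\notin B$, and
\[
\vp_w'(x_0,u)\le\tfrac2\delta\big(w(b)-\ls(w|A)\big)-\tfrac12\qquad(w\in B).
\]
Taking the infimum over $b$, we find $\vp_w'(x_0,u)\le-\frac12$ for all $w\in W$. So (c) fails. Moreover $-\frac12e\in\fsc(x_0,u)$, whereas $-\frac12e\notin f'(x_0,u)$ by \eqref{eq:upper} and weak minimality. So (b) fails too.
\pend

Whatever its values, a convex function is irregular in a given direction only on a small set. Part (b) below is modelled on the covering theorems for scalar convex functions \cite{Z}.

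\begin{proposition}\label{prop:size}
Let $f$ be convex with proper values on $\Omega$.
\begin{enumerate}[(a)]
\item For fixed $u\neq0$, every line parallel to $u$ contains at most countably many $x\in\Omega$ at which \eqref{WR} fails.
\item If $f$ is locally Lipschitz on $\Omega$, then the points of $\Omega$ at which $f$ is not weakly regular are covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{proposition}
\proof
(a) If $\fsc(x,u)\setminus f'(x,u)$ contains a point $z$, then $z+\eps e$ is an interior point of this set for small $\eps>0$. By Lemma \ref{lem:mono}, these sets are pairwise disjoint as $x$ runs through the points of $\Omega$ on the line. As $Z$ is separable, only countably many are nonempty.

(b) We may assume that $f$ is $L$-Lipschitz on $\Omega$. Then $f'(x,u)+L\|u-v\|e\subseteq f'(x,v)$, and likewise for $\fsc$. Therefore each irregular point belongs to one of the sets
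\[
N=\{x\in\Omega\mid z-\eps e\in\fsc(x,u),\ z+\eps e\notin f'(x,u)\},
\]
where $u\neq0$, $z$ and $\eps>0$ range over countable dense sets. Suppose that $x,x+tv\in N$ with $t>0$ and $L\|v-u\|\le\eps$. Then $z\in\fsc(x+tv,v)\subseteq f'(x,v)$, so $z+\eps e\in f'(x,u)$, a contradiction. Thus the differences of points of $N$ avoid an open cone around $u$. This means that $N$ lies in a Lipschitz graph over a closed hyperplane complementary to $u$.
\pend

It remains to decide whether every convex function is weakly regular almost everywhere. We show that this fails already in the plane, whose points we write as $x=(s,t)$.

A {\em line} is an affine function $\lambda$ of $t$, identified with the set of points $(\lambda(t),t)$. Its slope is $\lambda'$. A {\em cell} is a trapezoid
\[
Q=\{(s,t)\mid a\le t\le b,\ l(t)\le s\le r(t)\},
\]
where $a<b$ and $l,r$ are lines with $l<r$ on $[a,b]$. It has height $b-a$, width $\max_{[a,b]}(r-l)$ and area $|Q|$. Each $x\in Q$ lies on exactly one {\em ruling} $(1-\alpha)l+\alpha r$, $0\le\alpha\le1$. The slope $v_Q(x)$ of this ruling is continuous in $x$.

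Cutting into thin triangles, as in the next lemma, is a classical way to produce sets of Nikodym type, compare \cite{N} and \cite[Chapter 7]{F}. The additional point is property (iii), which turns the geometry into convex objectives. We fix a convex $C^\infty$ function $\chi:\R\to[0,\infty)$ with $\chi=0$ on $(-\infty,0]$ and $\chi'>0$ on $(0,\infty)$. We shall use repeatedly that a nonnegative smooth function has zero gradient wherever it vanishes.

\begin{lemma}\label{lem:cells}
Let $Q$ be a cell, $0<\tau<1$ and $\eta>0$. There are pairwise disjoint cells $Q_1,\dots,Q_N\subseteq Q$ such that
\begin{enumerate}[(i)]
\item each $Q_j$ has $1-\tau$ times the height of $Q$ and width at most $\eta$, and $|v_{Q_j}-v_Q|\le\eta$ on $Q_j$;
\item $\sum_j|Q_j|\ge(1-2\tau^2)|Q|$;
\item for each $j$ there is a convex $C^\infty$ function $\Psi_{Q_j}:\R^2\to[0,\infty)$ which vanishes on $Q_j$ and satisfies $\nabla\Psi_{Q_j}\cdot(v_{Q_i},1)<0$ on $Q_i$ for all $i\neq j$.
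\end{enumerate}
\end{lemma}
\proof
To $(\alpha,\beta)\in[0,1]^2$ we assign the line which joins the lower end of the ruling with parameter $\alpha$ to the upper end of the ruling with parameter $\beta$. Let $N=2n$. The lines assigned to
\[
(\alpha_j,\beta_j)=\big(\lceil j/2\rceil/n,\ \lfloor j/2\rfloor/n\big),\qquad j=0,\dots,N,
\]
cut $Q$ into $N$ triangles. Each has its base on one horizontal side of $Q$ and its apex on the other. Remove from the $j$-th triangle the points whose vertical distance to the apex is less than $\tau(b-a)$. This removes the fraction $\tau^2$ of its area. The remaining heights form an interval $J_j$ of length $(1-\tau)(b-a)$.

For small $\delta>0$, let $\lambda_j$ be the line assigned to $(1-\delta)(\alpha_j,\beta_j)+\delta(j/N,j/N)$. Define $\lambda_\theta$ for $\theta\in[0,N]$ by linear interpolation. For each $t\in[a,b]$, the value $\lambda_\theta(t)$ is continuous and strictly increasing in $\theta$. Hence the sets
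\[
Q_j=\{(\lambda_\theta(t),t)\mid j-1+\delta\le\theta\le j-\delta,\ t\in J_j\}
\]
are pairwise disjoint cells, and their rulings are among the $\lambda_\theta$.

Let $\omega$ be the width of $Q$. Each $Q_j$ has width at most $\omega/n$. The parameters of each $\lambda_\theta$ satisfy $|\alpha-\beta|\le1/n$, and within $Q$ this line meets only rulings with parameter between $\alpha$ and $\beta$. So $|v_{Q_j}-v_Q|\le\omega/(n(b-a))$, and (i) holds for large $n$. With $n$ fixed and $\delta\to0$, the total area tends to $(1-\tau^2)|Q|$. So (ii) holds for small $\delta$.

To prove (iii), let $j<N$ and $K=Q_{j+1}\cup\dots\cup Q_N$. On $K$ we have the continuous field $u=(v,1)$, where $v=v_{Q_i}$ on $Q_i$. We tilt the lines by setting
\[
\mu_\theta(t)=\lambda_\theta(t)+\kappa(t-a),\qquad j\le\theta\le N,
\]
with $\kappa>0$ so small that $K$ lies strictly to the right of $\mu_j$. Each $x=(s,t)\in K$ lies on exactly one line $\mu_\theta$. Its parameter $\theta=\vartheta(x)\in(j,N]$ is continuous in $x$. We claim that
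\[
v(x)<\mu_{\vartheta(x)}'.
\]
If $t=a$, the two sides differ by $\kappa$. If $t>a$, then $x$ lies on a line $\lambda_\zeta$ with $\zeta>\vartheta(x)$. This line is strictly to the right of $\mu_{\vartheta(x)}$ at height $a$ and meets it at height $t$. So its slope $v(x)$ is smaller, as claimed.

By compactness there is a positive integer $m$ such that $v(x)<\mu_\theta'$ whenever $x\in K$ and $|\theta-\vartheta(x)|\le1/m$. For $0\le i\le m(N-j)$ put $\theta_i=j+i/m$ and $L_i(s,t)=s-\mu_{\theta_i}(t)$. For $M>1$ let
\[
\Psi^+=\sum_iM^i\,\chi\circ L_i .
\]
This function is smooth, convex and nonnegative, and it vanishes on $Q_1,\dots,Q_j$. Given $x\in K$, choose $i$ with $\theta_i<\vartheta(x)\le\theta_{i+1}$. At $x$ we have
\[
L_i>0,\qquad\nabla L_i\cdot u<0,\qquad\nabla L_{i+1}\cdot u<0,\qquad L_k<0\quad(k\ge i+2).
\]
So on a neighbourhood of $x$ in $K$ we have $\nabla\Psi^+\cdot u\le-cM^i+c'M^{i-1}$, where the neighbourhood and $c,c'>0$ do not depend on $M$. Finitely many such neighbourhoods cover $K$. Hence $\nabla\Psi^+\cdot u<0$ on $K$ for large $M$.

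The reflected construction gives a function $\Psi^-$ which vanishes on $Q_j,\dots,Q_N$ and has negative derivative along the rulings of $Q_1,\dots,Q_{j-1}$. We take $\Psi_{Q_j}=\Psi^++\Psi^-$, with $\Psi^+=0$ if $j=N$ and $\Psi^-=0$ if $j=1$.
\pend

One subdivision reduces the height by the fraction $\tau$, but the area only by $2\tau^2$. By iteration, the cells can therefore be shrunk to points while most of the area is kept.

\begin{proposition}\label{prop:family}
For every $\eps\in(0,1)$ there are a compact set $E\subseteq[0,1]^2$ with $|E|>1-\eps$, a continuous field $u=(v,1)$ on $E$ and convex $C^\infty$ functions $g_0,g_1,\dots:\R^2\to[0,\infty)$ such that for all $x\in E$,
\[
\forall k:\ \nabla g_k(x)\cdot u(x)\le0,\qquad\forall y\neq x:\ \sup_k\big(g_k(y)-g_k(x)\big)=+\infty .
\]
\end{proposition}
\proof
Choose $\tau_k\in(0,1)$ with $\sum_k\tau_k=\infty$ and $2\sum_k\tau_k^2<\eps$. Start with the cell $E_0=[0,1]^2$, its slope function $v_0=0$, and $\eta_1=1/2$. In step $k$, apply Lemma \ref{lem:cells} with $\tau_k$ and $\eta_k$ to every cell of generation $k-1$. Let $E_k$ be the union of the new cells and $v_k$ their slope function on $E_k$. The finitely many inequalities (iii) of this step are strict and hold on compact sets. We choose $0<\eta_{k+1}\le\eta_k/2$ so small that they remain true if $v_k(x)$ is changed by at most $2\eta_{k+1}$.

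The set $E=\bigcap_kE_k$ is compact and $|E|\ge\prod_k(1-2\tau_k^2)>1-\eps$. On $E$, the $v_k$ converge uniformly to a continuous function $v$ with $|v-v_k|\le2\eta_{k+1}$. Thus all inequalities (iii) hold at the points of $E$ with the field $u=(v,1)$. The cells of generation $k$ have height $\prod_{i\le k}(1-\tau_i)$, width at most $\eta_k$ and slopes in $[-1,1]$. So their diameters tend to $0$.

Let $Q$ be a cell of generation $k$, and let $E_0=Q^0\supseteq Q^1\supseteq\dots\supseteq Q^k=Q$ be the cells containing it. Write $Q$ as the intersection of four halfplanes $\{L\le0\}$ with $L$ affine, and let $\Theta$ be the sum of the four functions $\chi\circ L$. For positive constants $M_i$, the convex function
\[
g_Q=\Theta+\sum_{i=1}^kM_i\Psi_{Q^i}
\]
is zero on $Q$ and positive elsewhere. The set $E\setminus Q$ is the union of the sets $F_i=(E\cap Q^{i-1})\setminus Q^i$, which are compact because the cells of one generation are disjoint. On $F_i$ we have $\nabla\Psi_{Q^i}\cdot u<0$, while the gradients of $\Psi_{Q^1},\dots,\Psi_{Q^{i-1}}$ vanish. Choosing $M_k,M_{k-1},\dots,M_1$ large, in this order, we achieve $\nabla g_Q\cdot u\le0$ on all of $E$.

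Let $(g_k)$ enumerate the positive integer multiples of all $g_Q$. If $x\in E$ and $y\neq x$, then some cell $Q$ contains $x$ but not $y$. So $g_Q(y)>0=g_Q(x)$, and the supremum is infinite.
\pend

A single set-valued function with two-dimensional values can carry all these objectives.

\begin{theorem}\label{thm:nik}
Let $X=Z=\R^2$, $C=\R^2_+$, $e=(1,1)$ and $\eps\in(0,1)$. There are a convex function $f:X\to\G$ with closed graph, a compact set $E\subseteq[0,1]^2$ with $|E|>1-\eps$ and a continuous map $u:E\to\R^2\setminus\{0\}$ with the following properties.
\begin{enumerate}[(a)]
\item On a fixed neighbourhood of $[0,1]^2$, the values of $f$ are proper and each scalarization is either $C^\infty$ or identically $-\infty$.
\item If $x\in E$ and $y\neq x$, then $f(y)$ contains no translate of $f(x)$. In particular, $x$ is a weak minimizer and $f'(x,u(x))=\emptyset$.
\item If $x\in E$, then $\vp_w'(x,u(x))\le-1$ for all $w\in W$.
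\end{enumerate}
Thus both weak regularity and \eqref{SVI} fail at every point of $E$.
\end{theorem}
\proof
Take $E$, $u$ and $g_k$ from Proposition \ref{prop:family}, and let $D$ be the closed disc of radius $2$ around $0$. Choose constants $c_k\ge1$ with $c_k\ge2\max_Dg_k$ and $c_{k+1}\ge3c_k$. Then $b_k=g_k-c_k$ takes values in $[-c_k,-c_k/2]$ on $D$. For $x\in D$, let $b(x,\cdot)$ be the function on $[0,1]$ which equals $b_k(x)$ at $2^{-k}$, is affine between consecutive nodes, and equals $-\infty$ at $0$. For $k\ge1$ we have
\[
2^{-k}=\tfrac13\,2^{-(k-1)}+\tfrac23\,2^{-(k+1)},\qquad\tfrac13b_{k-1}+\tfrac23b_{k+1}\le-\tfrac13c_{k+1}\le b_k .
\]
So $b(x,\cdot)$ is concave. It is u.s.c.\ because $b_k(x)\to-\infty$. Hence it is the infimum of its affine majorants.

The elements of $W$ are $w_\alpha=(\alpha,1-\alpha)$, $0\le\alpha\le1$, and every affine function of $\alpha$ has the form $w_\alpha(z)$. For $x=(s,t)\in D$ put
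\[
f(x)=\{z\in\R^2\mid\forall\alpha\in(0,1]:\ b(x,\alpha)-t\le w_\alpha(z)\},
\]
and put $f(x)=\emptyset$ outside of $D$. By the above, $\vp_{w_\alpha}(x)=b(x,\alpha)-t$ on $D$. For $\alpha>0$, the function $b(\cdot,\alpha)$ is a convex combination of two of the $b_k$. This shows that the graph of $f$ is closed and convex, and it gives (a) and (c).

Let $x\in E$ and $f(x)+z\subseteq f(y)$. Then $y\in D$ and $\vp_w(y)-\vp_w(x)\le\|z\|$ for all $w=w_{2^{-k}}$. So $g_k(y)-g_k(x)$ is bounded above, which forces $y=x$. This proves (b). Finally, $-e\in\fsc(x,u(x))$ by (c), so \eqref{WR} fails.
\pend

\begin{remark}\rm
Sets of Nikodym type cannot be avoided here. If $f$ is convex and satisfies (c), then $f(x-\delta u(x))-\delta e\subseteq f(x)$ for all $\delta>0$. So if $E$ consists of weak minimizers, each $x\in E$ is the endpoint of a ray which meets $E$ nowhere else.

The theorem also shows that convexity cannot replace calmness in Theorem \ref{thm:rad} or in the multiplier rule of Corollary \ref{cor:mult}. Moreover, for $x\in E$ and $y\in D\setminus\{x\}$ some finite scalarization has $\vp_w(x)<\vp_w(y)$, whence $\vp_w'(y,x-y)<0$. Thus all points of $E$ solve the scalarized Minty inequality of \cite{CS}, although none of them solves the Stampacchia one.
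\end{remark}

The following scheme collects the results on weak regularity, for functions with proper values on $\Omega$.

\begin{center}
\begin{tabular}{ll}
\toprule
Assumption on $f$ & Weak regularity holds\\
\midrule
none & at almost every point of calmness\\
convex, locally Lipschitz & off countably many Lipschitz hypersurfaces\\
convex & wherever $f(x)$ is precompact modulo $0^+f(x)$,\\
 & but not necessarily almost everywhere\\
\bottomrule
\end{tabular}
\end{center}

We close with a consequence for vector optimization. With finitely many differentiable objectives, an efficient point never admits a common descent direction. With countably many, such points can fill most of a square.

\begin{corollary}
For every $\eps\in(0,1)$ there are convex $C^\infty$ functions $\psi_0,\psi_1,\dots$ on $\R^2$ and a compact set $E\subseteq[0,1]^2$ with $|E|>1-\eps$, such that every $x\in E$ is Pareto efficient for $(\psi_k)$ and admits a direction $u(x)$ with $\nabla\psi_k(x)\cdot u(x)\le-1$ for all $k$.
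\end{corollary}
\proof
Take $\psi_k(s,t)=g_k(s,t)-t$ with $g_k$ from Proposition \ref{prop:family}.
\pend

\end{document}
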